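# On the Number of Summands in a Sum of M$^\natural$-Concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura (2009) gave a $(1-1/e-\varepsilon)$-approximation algorithm for maximizing a sum of $m$ nondecreasing M$^\natural$-concave functions over a matroid or an integral polymatroid. Its running time is polynomial in $m$, and he observed that M$^\natural$-concave summands can make $m$ smaller than weighted rank functions do. We study how small $m$ can be made in the worst case when the summands may be chosen freely.

For set functions on $n$ elements, exact representation takes $\Theta(2^n)$ summands. Approximation within a factor $1+\varepsilon$ takes $n/\varepsilon^2$ summands, up to factors polylogarithmic in $n/\varepsilon$, whenever $2^{-n/20}\le\varepsilon\le 1/2$. Approximation within any fixed factor $\alpha$ takes $\Omega(n^{1/\lfloor\alpha\rfloor})$ summands. All three lower bounds hold for nonnegative combinations of matroid rank functions. On an integer box, the number needed for exact representation grows at least linearly with the side length already in dimension three. In contrast, $O(n\varepsilon^{-4}\log^5(n/\varepsilon))$ summands give a factor $1+\varepsilon$ on every box.

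*Keywords:* Submodular function; discrete convexity; gross substitutes; matroid; sparsification.

Mathematics Subject Classification: 90C27, 05B35

## 1. Introduction

### 1.1. Main Results

Let $N=\{1,\dots,n\}$ with $n\ge2$. Calinescu et al. [7] used pipage rounding to maximize a sum of weighted rank functions under a matroid constraint. Shioura [17] extended their algorithm to objectives
$$f=f_1+\dots+f_m,$$
where each $f_k:2^N\to\mathbb R$ is nondecreasing and M$^\natural$-concave with $f_k(\emptyset)=0$. His algorithm queries the summands separately, so its running time depends on $m$.

Two possible advantages of M$^\natural$-concave summands are raised in [17, Section 1.1]. First, they might generate a larger class of functions. This was confirmed by Balkanski and Paes Leme [3]. Second, fewer of them may be needed: in the example given there, one M$^\natural$-concave function replaces $n$ weighted rank functions. The purpose of this paper is to find the limits of the second advantage.

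Let $\mathcal G$ be the class of nondecreasing M$^\natural$-concave functions $2^N\to\mathbb R$ that vanish at $\emptyset$, and let $\mathcal S$ be the class of their finite sums. For $f\in\mathcal S$ and $\alpha\ge1$, let $\kappa(f,\alpha)$ be the least $m$ for which there exist $g_1,\dots,g_m\in\mathcal G$ with
$$f(X)\le\sum_{k=1}^m g_k(X)\le\alpha f(X)\qquad(X\subseteq N).\tag{1.1}$$
The $g_k$ need not be related to any given decomposition of $f$. We put
$$\kappa_n(\alpha)=\max_{f\in\mathcal S}\kappa(f,\alpha).$$

Our first result says that, for exact representation, Carathéodory's bound is of the right order.

**Theorem 1.1.** *For $n\ge3$ we have $2^{n-2}-1\le\kappa_n(1)\le2^n-1$. More precisely, there is a sum of $2^{n-2}-1$ rank functions of rank-two matroids that is not a sum of fewer members of $\mathcal G$.*

If a small error is allowed, one can keep a reweighted subfamily of about $n/\varepsilon^2$ of the given summands [11,12]. This uses only monotonicity and submodularity. Our main lower bound shows that designing new M$^\natural$-concave summands gains at most logarithmic factors in the worst case, even for exponentially small $\varepsilon$.

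**Theorem 1.2.** *There are absolute constants $c,C>0$ such that, whenever $2^{-n/20}\le\varepsilon\le1/2$,*
$$\frac{c\,n}{\varepsilon^2\log^2(1/\varepsilon)}\ \le\ \kappa_n(1+\varepsilon)\ \le\ \frac{C\,n\log^4(n/\varepsilon)}{\varepsilon^2}.$$
*The lower bound holds for a nonnegative combination of rank functions of binary matroids.*

The upper bound is that of [11,12], and our contribution is the lower bound. The running time in [17] is polynomial in $m$ and $\log(1/\varepsilon)$. By Theorem 1.2, no preprocessing can always reduce $m$ to a polynomial in $n$ and $\log(1/\varepsilon)$ while keeping all values within a factor $1+\varepsilon$.

Polynomially many summands remain necessary for every constant factor. A *coverage function* is a nonnegative combination of rank functions of rank-one matroids.

**Theorem 1.3.** *Let $d\ge1$ and $K\ge2$ be integers with $1+K+\dots+K^d\le n$. There is a coverage function $f$ on $N$ such that*
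$$\kappa(f,\alpha)\ge\frac{d+1-\alpha}{d\alpha}\,K\qquad(1\le\alpha<d+1).$$
*In particular, $\kappa_n(\alpha)=\Omega(n^{1/\lfloor\alpha\rfloor})$ for each fixed $\alpha$, with a constant depending on $\alpha$.*

Thus $\kappa_n(\alpha)$ is linear in $n$, up to logarithmic factors, for each fixed $\alpha\in(1,2)$. We do not know whether the exponent $1/\lfloor\alpha\rfloor$ is optimal for $\alpha\ge2$.

### 1.2. Extension

The algorithm of [17] also applies to functions on an integer box $[\mathbf 0,v]_{\mathbb Z}$, as required in multi-unit auctions. It then runs in time polynomial in $m$ and $\log\|v\|_\infty$, among other parameters. We define $\mathcal G(v)$, $\mathcal S(v)$ and $\kappa_v(\alpha)$ as above, with $[\mathbf 0,v]_{\mathbb Z}$ in place of $2^N$. Here exact and approximate representation depend on $v$ in very different ways.

**Theorem 1.4.** *(i) Let $n\ge3$ and $v=u\mathbf 1$ for an integer $u\ge1$. Then*
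$$\frac{(u+1)^{n-2}}{n-1}\le\kappa_v(1)\le(u+1)^n-1.$$
*(ii) There is an absolute constant $C$ such that, for all $v\in\mathbb Z_+^N$ and $0<\varepsilon\le1/2$,*
$$\kappa_v(1+\varepsilon)\le C\,n\,\varepsilon^{-4}\log^5(n/\varepsilon).$$

By (i), the parameter $m$ can be exponential in $\log\|v\|_\infty$ with only three goods.

Part (ii) cannot be obtained by keeping a subfamily. For example, $\sum_j\sqrt{x(j)}$ is a nonnegative combination of the functions $\min\{x(j),a\}$ on $[\mathbf 0,u\mathbf 1]_{\mathbb Z}$. An affine function stays within a factor two of $\sqrt t$ only on intervals whose endpoints have bounded ratio. Hence a reweighted subfamily needs $\Omega(n\log u)$ terms. Our proof instead cuts the given summands into pieces and joins pieces of different summands together.

### 1.3. Organization of the paper

Section 2 collects the facts that we use. Section 3 proves Theorems 1.1 and 1.4 (i). Section 4 proves Theorems 1.3 and 1.2, and Section 5 proves Theorem 1.4 (ii).

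**Remark 1.5.** The closest earlier result is due to Dobzinski, Feige, Feldman and Paes Leme [8]. They show that some coverage function is at a factor $\Omega(\log n/\log\log n)$ from every single member of $\mathcal G$. The convolution of $m$ members of $\mathcal G$ is within a factor $m$ of their sum, so their result gives
$$\kappa_n(\alpha)=\Omega\!\left(\frac{\log n}{\alpha\log\log n}\right).$$
We know of no stronger bound in the literature. Theorem 1.3 borrows their idea of geometrically growing levels. It replaces their symmetrization, which applies to one function, by an inequality that can be summed.

Lower bounds for sparsifiers concern either subfamilies of the given summands, as in [5], or the number of bits in a sketch, as in [2]. Neither kind bounds $\kappa$ directly. Our summands are arbitrary, and a single matroid can encode exponentially many bits [13].

## 2. Preliminaries

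### 2.1. M$^\natural$-concave functions

We write $\chi_j$ for the $j$-th unit vector, $\chi_0=\mathbf 0$, and $x(S)=\sum_{j\in S}x(j)$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. For a statement $P$, the number $[P]$ is $1$ if $P$ holds and $0$ otherwise. Sets are identified with their characteristic vectors.

A real-valued function $h$ on an integer box is *M$^\natural$-concave* [15] if, for all $x,y$ in the box and all $i$ with $x(i)>y(i)$, we have
$$h(x)+h(y)\le h(x-\chi_i+\chi_j)+h(y+\chi_i-\chi_j)$$
for $j=0$ or for some $j$ with $x(j)<y(j)$.

This property is preserved by nonnegative scaling, translation, restriction to a smaller box, and addition of an affine function. It is also preserved by the *convolution*
$$x\mapsto\max\{h_1(y)+h_2(x-y)\},$$
where $y$ ranges over the integer vectors for which both terms are defined [14, Section 6.4].

Put $\Delta_jh(x)=h(x+\chi_j)-h(x)$ and $I_{ij}h(x)=-\Delta_i\Delta_jh(x)$. The following inequalities are standard (cf. [14]).

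**Lemma 2.1.** *Let $h$ be M$^\natural$-concave. Whenever the points involved lie in the box:*

*(i) $I_{ij}h(x)\ge0$ for all $i,j$, including $i=j$.*

*(ii) $\Delta_jh(x+\chi_i)\ge\Delta_jh(x+\chi_j)$.*

*(iii) $I_{ij}h(x)\ge\min\{I_{il}h(x),I_{jl}h(x)\}$ for distinct $i,j,l$.*

**Proof.** Apply the definition to the pairs $(x+\chi_i+\chi_j,\,x)$, $(x+2\chi_j,\,x+\chi_i)$ and $(x+\chi_i+\chi_j,\,x+\chi_l)$, respectively. □

By (i), the marginal values $\Delta_jh$ are nonincreasing in every coordinate. Properties (i) and (ii) pass to sums, while (iii) need not.

For set functions we write $X+a$ for $X\cup\{a\}$, omit braces, and put $h(a\mid X)=h(X+a)-h(X)$.

### 2.2. Truncations

For $h\in\mathcal G$ and an integer $t\ge0$, put
$$h^{[t]}(X)=\max\{h(Y)\mid Y\subseteq X,\ |Y|\le t\}.$$
We use the following known property of M$^\natural$-concave set functions [16]: if $|W|<|Y|$, then some $j\in Y\setminus W$ satisfies
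$$h(Y)+h(W)\le h(Y-j)+h(W+j).\tag{2.1}$$

**Lemma 2.2.** *For $h\in\mathcal G$, $X\subseteq Z$ and $t\le t'$, we have*
$$h^{[t']}(X)-h^{[t]}(X)\le h^{[t']}(Z)-h^{[t]}(Z).$$
*In particular,*
$$h(X)-h^{[t]}(X)\le h(Z)-h^{[t]}(Z).\tag{2.2}$$

**Proof.** By telescoping we may assume $t'=t+1$. Let $Y$ attain $h^{[t+1]}(X)$ and let $W$ attain $h^{[t]}(Z)$. If $|Y|\le t$, the left-hand side is zero. Otherwise (2.1) gives
$$h(Y)+h(W)\le h^{[t]}(X)+h^{[t+1]}(Z),$$
as required. Taking $t'\ge n$ gives (2.2). □

### 2.3. Sparsification

Jambulapati, Lee, Liu and Sidford [11] proved the following bound for symmetric submodular functions. Khanna, Putterman and Sudan [12] reduced the nondecreasing case to the symmetric one.

**Theorem 2.3 ([11,12]).** *Let $f_1,\dots,f_m$ be nondecreasing submodular functions on a ground set of size $n'\ge2$, with $f_k(\emptyset)=0$. For $0<\delta\le1/2$ there are weights $w_k\ge0$, of which $O(n'\delta^{-2}\log^4(n'/\delta))$ are nonzero, such that*
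$$\sum_kf_k\le\sum_kw_kf_k\le(1+\delta)\sum_kf_k.$$

This gives the upper bound in Theorem 1.2.

## 3. Exact Representations

The upper bounds in Theorems 1.1 and 1.4 (i) follow from Carathéodory's theorem for cones, applied in the space of functions that vanish at the origin.

For the lower bounds we use a simple principle. If a homogeneous linear inequality holds for every summand and is tight for the sum, then it is tight for every summand. Arguments of this type are familiar from lower bounds on the dimension of isometric $\ell_1$-embeddings [4].

### 3.1. Set functions

**Proof of Theorem 1.1.** Fix $s\in N$ and put $V=N-s$. For each unordered partition $\{A,B\}$ of $V$ into two nonempty sets, let $r_{A,B}$ be the rank function of the rank-two matroid with parallel classes $A$, $B$ and $\{s\}$. Let $f$ be the sum of these $2^{n-2}-1$ functions. Suppose that $f=\sum_kg_k$ with $g_k\in\mathcal G$, and let $h$ be one of the $g_k$.

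For $j\in V$, the inequalities $h(s,j)\le h(s)+h(j)$ and $h(s,j)\le h(N)$ are tight for $f$, and hence for $h$. Thus $h(j)$ equals the constant $c=h(N)-h(s)$ for all $j\in V$, and $h^{[2]}(N)=h(N)$. By (2.2), $h=h^{[2]}$. With $d(i,j)=h(i,j)-c\ge0$ and $d(i,i)=0$, this says that
$$h(X)=c+\max_{i,j\in X}d(i,j)\qquad(\emptyset\ne X\subseteq V).\tag{3.1}$$

For distinct $i,j\in V$ we have $d(i,j)=c-I_{ij}h(\emptyset)$. Lemma 2.1 (iii) therefore gives
$$d(i,j)\le\max\{d(i,l),d(j,l)\}.\tag{3.2}$$
So the two largest distances in any triple are equal. By (3.1), distinct $i,j,l\in V$ satisfy
$$h(i,j)+h(i,l)+h(j,l)-2h(i,j,l)-h(i)=\min\{d(i,j),d(i,l),d(j,l)\}\ge0.$$
The left-hand side vanishes for every $r_{A,B}$. Hence it vanishes for $f$, and then for $h$.

By (3.2), the relation $d(i,j)=0$ is an equivalence relation on $V$. We have just shown that it has at most two classes. If it has one, then $h$ is constant on the nonempty subsets of $V$. If it has two classes $A,B$, then (3.2) shows that $d$ has a constant value $a$ between them, and
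$$h(X)=(c+a)[X\subseteq V]-a[X\subseteq A]-a[X\subseteq B]\qquad(\emptyset\ne X\subseteq V).$$

The functions $X\mapsto[X\subseteq A]$ with $\emptyset\ne A\subseteq V$ are linearly independent on the nonempty subsets of $V$, since their matrix is triangular. On these subsets,
$$r_{A,B}(X)=2[X\subseteq V]-[X\subseteq A]-[X\subseteq B].$$
Thus every nonempty proper subset of $V$ has coefficient $-1$ in $f$. Each $g_k$ contributes to at most one complementary pair, so there are at least $2^{n-2}-1$ summands. □

### 3.2. Functions on an integer box

**Proof of Theorem 1.4 (i).** Let $Q=\{0,\dots,u\}^{n-1}$, and let $\mathcal C\subseteq Q$ be a largest set of vectors with a common coordinate sum. Then $\mathcal C$ is an antichain, and
$$|\mathcal C|\ge\frac{(u+1)^{n-1}}{(n-1)u+1}\ge\frac{(u+1)^{n-2}}{n-1}.$$
For $c\in\mathcal C$ put $\bar c=(c,0)$ and
$$h_c(x)=(x\wedge\bar c)(N)+[x\not\le\bar c].$$
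This is the restriction to $[\mathbf 0,v]_{\mathbb Z}$ of the convolution of two M$^\natural$-concave functions: $x(N)$ on $[\mathbf 0,\bar c]_{\mathbb Z}$, and $\min\{x(N),1\}$ on $[\mathbf 0,v]_{\mathbb Z}$. Hence $h_c\in\mathcal G(v)$.

Let $f=\sum_{c\in\mathcal C}h_c$. Then
$$\Delta_nf(y,0)=\sum_{c\in\mathcal C}[y\le c]\qquad(y\in Q).\tag{3.3}$$
Let $h\in\mathcal G(v)$ be a summand in an exact representation of $f$, and put $D(y)=\Delta_nh(y,0)$. This function is nonnegative and nonincreasing.

Take distinct $i,j<n$ and $y\in Q$ with $y+\chi_i+\chi_j\in Q$. The function $f$ is separable on the slice $x(n)=1$, so $I_{ij}f(y,1)=0$. By Lemma 2.1 (i), also $I_{ij}h(y,1)=0$. Therefore
$$I_{ij}h(y,0)=\Delta_i\Delta_jD(y).$$
Moreover, $I_{in}h(y,0)=D(y)-D(y+\chi_i)$, and similarly for $j$. Lemma 2.1 (iii) now reads
$$D(y+\chi_i+\chi_j)\ge\min\{D(y+\chi_i),D(y+\chi_j)\}.$$
Equality holds because $D$ is nonincreasing. Induction on the coordinate sum yields
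$$D(y)=\min_{j<n}D(y(j)\chi_j).$$

It follows that the nonempty sets $\{y\mid D(y)>\theta\}$ are nested boxes with lower corner $\mathbf 0$. Integrating over $\theta\ge0$ expresses $D$ as a combination of functions $[y\le c]$, with $c$ ranging over a chain in $Q$.

The functions $[y\le c]$ with $c\in Q$ are linearly independent. By (3.3), the chains of the summands must cover $\mathcal C$. A chain contains at most one member of $\mathcal C$, so there are at least $|\mathcal C|$ summands. □

## 4. Lower Bounds for Approximate Representations

### 4.1. Large factors

**Proof of Theorem 1.3.** Identify a subset of $N$ with the vertices of a complete $K$-ary tree of depth $d$, and let $V_l$ be its $l$-th level. Let $f(X)$ be the fraction of leaves whose path to the root meets $X$. This is a coverage function with $f(N)=1$, and $f(Y)=|Y|/K^l$ for $Y\subseteq V_l$.

Suppose that $g=\sum_{k=1}^mg_k$ satisfies (1.1). Since $|V_l|=K^l$, Lemma 2.2 gives
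$$
\begin{aligned}
g_k(N)&\ge g_k^{[1]}(N)+\sum_{l=1}^d\Big(g_k^{[K^l]}(N)-g_k^{[K^{l-1}]}(N)\Big)\\
&\ge g_k(V_0)+\sum_{l=1}^d\Big(g_k(V_l)-g_k^{[K^{l-1}]}(V_l)\Big).
\end{aligned}\tag{4.1}
$$

Fix $l\ge1$. For each $k$ choose a set attaining $g_k^{[K^{l-1}]}(V_l)$, and let $Y$ be the union of these sets. Then $|Y|\le mK^{l-1}$, so
$$\sum_kg_k^{[K^{l-1}]}(V_l)\le g(Y)\le\alpha f(Y)\le\frac{\alpha m}{K}.$$
Summing (4.1) over $k$, we obtain $\alpha\ge d+1-d\alpha m/K$, which is the stated bound. For the last assertion take $d=\lfloor\alpha\rfloor$ and $K=\lfloor(n/2)^{1/d}\rfloor$. □

### 4.2. Factors close to one

We encode a measure $\mu$ on a finite set in a combination of binary matroids. We then show that each summand of an approximation must behave like a single sample point, and that the resulting sample passes the same parity tests as $\mu$. A volume argument shows that such a sample can be forced to be large.

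Let $q\ge1$ and $r\ge2$ be integers, and put $\Omega=\{1,\dots,q\}\times\mathbb F_2^r$. Let $b_0,\dots,b_r$ be a basis of $\mathbb F_2^{r+1}$. For $\omega=(j,z)\in\Omega$, let $M_\omega$ be the binary matroid with the following elements, where $1\le i\le r$, $\beta\in\mathbb F_2$ and $1\le l\le q$.

| element | vector in $M_{(j,z)}$ |
|---|---|
| $o$ | $b_0$ |
| $p_{i,\beta}$ | $b_i+\beta b_0$ |
| $s_{i,\beta}$ | $b_1+\dots+b_i+\beta b_0$ |
| $e_i$ | $b_i+z(i)b_0$ |
| $y_l$ | $[l=j]\,b_0$ |

We identify $s_{1,\beta}$ with $p_{1,\beta}$, so the common ground set has $q+5r-1$ elements. For $\mu\in\mathbb R_+^\Omega$ put
$$|\mu|=\sum_\omega\mu(\omega),\qquad f_\mu=\sum_\omega\mu(\omega)\,\mathrm{rank}_{M_\omega}.$$

For $x\in\mathbb R^\Omega$ and $S\subseteq\{1,\dots,r\}$, define
$$\hat x(j,S)=\sum_z(-1)^{z(S)}x(j,z),\qquad\|x\|=2^{-r}\sum_S\sum_j|\hat x(j,S)|.$$

**Lemma 4.1.** *If $\kappa(f_\mu,1+\varepsilon)\le m$, then some $\nu\in\mathbb R_+^\Omega$ with at most $m$ nonzero entries satisfies*
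$$|\nu|\le(1+\varepsilon)|\mu|,\qquad\|\mu-\nu\|\le90\,r\varepsilon\,|\mu|.$$

**Proof.** By scaling, assume $|\mu|=1$. Write $f=f_\mu$, and let $g=\sum_{k=1}^mg_k$ satisfy (1.1) with $\alpha=1+\varepsilon$.

For each $k$ we choose a point $\omega_k=(j_k,z_k)$. The index $j_k$ maximizes $g_k(y_j)$, and the bit $z_k(i)$ is a value of $\beta$ that maximizes
$$a_{k,i,\beta}=g_k(e_i)+g_k(p_{i,\beta})-g_k(e_i,p_{i,\beta}).$$
Let $\nu$ be the sum over $k$ of a point mass $g_k(o)$ at $\omega_k$. Then $|\nu|=g(o)\le1+\varepsilon$.

The triples
$$\{o,p_{i,0},p_{i,1}\},\qquad\{s_{i-1,\beta},\,p_{i,\gamma},\,s_{i,\beta+\gamma}\}\ \ (i\ge2),\qquad\{o,s_{r,0},s_{r,1}\}$$
are circuits in every $M_\omega$. For each such triple $\{a,b,c\}$, in any order, (1.1) gives
$$g(a\mid b,c)\le2\varepsilon,\qquad g(a)+g(b)-g(a,b)\le2\varepsilon.\tag{4.2}$$

**Claim 1:** $\sum_kg_k(o\mid y_{j_k})\le2\varepsilon$.

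Let $Y=\{y_1,\dots,y_q\}$. By (2.2) with $t=1$,
$$g_k(Y)-g_k(y_{j_k})\le g_k(Y+o)-g_k(o).$$
Hence
$$g_k(o\mid y_{j_k})\le g_k(Y+o)-g_k(y_{j_k})\le2g_k(Y+o)-g_k(Y)-g_k(o).$$
Sum over $k$ and use $f(Y+o)=f(Y)=f(o)=1$.

**Claim 2:** $\sum_kg_k(p_{i,z_k(i)}\mid e_i)\le12\varepsilon$ for each $i$.

We omit the index $i$. Put $\iota_k=g_k(p_0)+g_k(p_1)-g_k(p_0,p_1)$. Then $\sum_k\iota_k\le2\varepsilon$ by (4.2), and $\min_\beta a_{k,\beta}\le\iota_k$ by Lemma 2.1 (iii). Since $f(e,p_0)+f(e,p_1)=3$, we have
$$\sum_k(a_{k,0}+a_{k,1})\ge4-3(1+\varepsilon).$$
It follows that $\sum_k\max_\beta a_{k,\beta}\ge1-5\varepsilon$.

On the other hand, monotonicity and submodularity give
$$g_k(p_\beta)=g_k(p_\beta\mid p_{\beta+1})+\iota_k\le g_k(o)+g_k(p_\beta\mid o,p_{\beta+1})+\iota_k.$$
Applying (4.2) for both values of $\beta$, we get $\sum_k\max_\beta g_k(p_\beta)\le1+7\varepsilon$. The claim now follows from the identity $g_k(p_\beta\mid e)=g_k(p_\beta)-a_{k,\beta}$ and the choice of $z_k$.

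We collect the errors of the $k$-th summand in
$$
\begin{aligned}
\eta_k={}&g_k(o\mid y_{j_k})+\sum_{i=1}^rg_k(p_{i,z_k(i)}\mid e_i)\\
&+\sum_{i=2}^r\sum_{\beta,\gamma}g_k(s_{i,\beta+\gamma}\mid s_{i-1,\beta},p_{i,\gamma})+g_k(o\mid s_{r,0},s_{r,1}).
\end{aligned}
$$
All terms are nonnegative. The two claims and (4.2) give $\sum_k\eta_k\le20r\varepsilon$.

**Claim 3:** Let $J\subseteq\{1,\dots,q\}$, $S\subseteq\{1,\dots,r\}$ and $\beta\in\mathbb F_2$. Then the set $E=\{(j,z)\mid j\in J,\ z(S)=\beta\}$ satisfies $\mu(E)-\nu(E)\le22r\varepsilon$.

Consider
$$X=\{e_i\mid i\in S\}\cup\{p_{i,0}\mid i\notin S\}\cup\{s_{r,\beta}\}\cup\{y_l\mid l\notin J\}.$$
In $M_{(j,z)}$, the first two parts span a hyperplane that avoids $b_0$. This hyperplane contains $s_{r,\beta}$ exactly when $z(S)=\beta$. The last part supplies $b_0$ exactly when $j\notin J$. Hence $f(o\mid X)=\mu(E)$. Since $f(X)\le r+1$,
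$$g(o\mid X)\ge\mu(E)-(r+1)\varepsilon.\tag{4.3}$$

We show that $g_k(o\mid X)\le\eta_k$ if $\omega_k\notin E$. This is clear if $j_k\notin J$, since then $y_{j_k}\in X$. Otherwise $z_k(S)\ne\beta$. Put $\gamma_i=z_k(i)$ for $i\in S$ and $\gamma_i=0$ for $i\notin S$. Add the following elements to $X$, one at a time:

1. the elements $p_{i,\gamma_i}$ for $i\in S$;
2. the elements $s_{i,\gamma_1+\dots+\gamma_i}$ for $i=2,\dots,r$, in this order;
3. the element $o$.

Before the last step, both $s_{r,0}$ and $s_{r,1}$ are present. By submodularity, the successive increases of $g_k$ are bounded by distinct terms of $\eta_k$. By monotonicity, $g_k(o\mid X)\le\eta_k$.

If $\omega_k\in E$, we use $g_k(o\mid X)\le g_k(o)$. Thus $g(o\mid X)\le\nu(E)+20r\varepsilon$, and Claim 3 follows from (4.3).

Finally, fix $S$ and divide $\Omega$ into cells according to the pair $(j,z(S))$. For each $\beta$, apply Claim 3 to the union of the cells with $z(S)=\beta$ on which $\mu$ has more mass than $\nu$. The total excess of $\mu$ over $\nu$ on cells is then at most $44r\varepsilon$. Since $|\nu|-|\mu|\le\varepsilon$, we obtain
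$$\sum_j|\hat\mu(j,S)-\hat\nu(j,S)|\le\sum_{\text{cells }F}|\mu(F)-\nu(F)|\le88r\varepsilon+\varepsilon.$$
Averaging over $S$ completes the proof. □

The next lemma plays the role of the lower bound for small-bias sample spaces [1]. Its proof is the classical comparison between the volumes of a cube and a cross-polytope.

**Lemma 4.2.** *Let $D=q2^r$. There is $\mu\in[1/D,2/D]^\Omega$ such that $\|\mu-\nu\|>2^{-r/2}/200$ for every $\nu\in\mathbb R_+^\Omega$ with $|\nu|\le3$ and at most $D/200^2$ nonzero entries.*

**Proof.** Given such a $\nu$, round its entries down to multiples of $1/D$, and let $x$ be the rounding error. The Cauchy–Schwarz inequality and Parseval's identity give
$$\|x\|\le\sum_j\|x(j,\cdot)\|_2\le\sqrt q\,\|x\|_2\le\frac{\sqrt{q/D}}{200}=\frac{2^{-r/2}}{200}.$$
There are at most $\binom{4D}{D}\le16^D$ rounded vectors. If the lemma fails, the cube $[1/D,2/D]^\Omega$ is therefore covered by $16^D$ balls of radius $\rho=2^{-r/2}/100$ in the norm $\|\cdot\|$.

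The map $x\mapsto\hat x$ multiplies volumes by $2^{rD/2}$. It sends each such ball to an $\ell_1$-ball of radius $2^r\rho$. Hence each ball has volume
$$2^{-rD/2}\,\frac{(2^{r+1}\rho)^D}{D!}=\frac{50^{-D}}{D!}\le\Big(\frac e{50D}\Big)^D.$$
Since $16e<50$, their total volume is less than the volume $D^{-D}$ of the cube, a contradiction. □

**Proof of Theorem 1.2.** Only the lower bound remains. If $\varepsilon>10^{-6}$, Theorem 1.3 with $d=1$ and $K=n-1$ gives the bound $(n-1)/3$. This suffices, and rank-one matroids are binary.

Suppose that $\varepsilon\le10^{-6}$. Let $r$ be the largest integer with
$$r2^{r/2}\le\frac1{36000\,\varepsilon}.$$
Then $2\le r\le2\log_2(1/\varepsilon)\le n/10$. Put $q=n-5r+1\ge n/2$, and take $\mu$ from Lemma 4.2.

Let $m=\kappa(f_\mu,1+\varepsilon)$. Since $|\mu|\le2$, Lemma 4.1 provides $\nu$ with at most $m$ nonzero entries such that
$$|\nu|\le3,\qquad\|\mu-\nu\|\le180r\varepsilon\le2^{-r/2}/200.$$
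Hence $m>q2^r/200^2$. The maximality of $r$ gives $2^{r+1}>(36000\,\varepsilon(r+1))^{-2}$, and the bound follows. □

## 5. Approximation on an Arbitrary Box

We prove Theorem 1.4 (ii). Let $f=\sum_kf_k$ with $f_k\in\mathcal G(v)$. Extend $f_k$ to $\mathbb Z_+^N$ by $x\mapsto f_k(x\wedge v)$. This is the convolution of $f_k$ with the zero function on $\mathbb Z_+^N$, so it remains M$^\natural$-concave.

Let $B$ and $L$ be the least powers of two with $B\ge n+1$ and $L\ge8/\varepsilon$, and put $\delta=1/L$. For a *shift* $s\in\{0,\dots,L-1\}$, define
$$T_0=0,\qquad T_i=B^{s+(i-1)L}\ \ (i\ge1),\qquad d_i=T_{i+1}-T_i.$$
Choose $R\ge1$ with $T_R\ge\|v\|_\infty$. Each $x\in[\mathbf 0,T_R\mathbf 1]_{\mathbb Z}$ is the sum of its *layers*
$$x^{(i)}=\big((x-T_i\mathbf 1)\vee\mathbf 0\big)\wedge d_i\mathbf 1\qquad(0\le i<R).$$
We remove the interaction between layers by putting
$$F_s(x)=\sum_{i=0}^{R-1}\Big(f(T_i\mathbf 1+x^{(i)})-f(T_i\mathbf 1)\Big).$$
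As in the shifting method of Hochbaum and Maass [10], little is lost on average over $s$.

**Lemma 5.1.** *On $[\mathbf 0,v]_{\mathbb Z}$ we have $(1-\delta)f\le\frac1L\sum_sF_s\le f$.*

**Proof.** Build $x$ from $\mathbf 0$ by unit steps $(t,j)$, where $0\le t<x(j)$, in lexicographic order. Step $(t,j)$ raises coordinate $j$ from $t$ to $t+1$. Let $w_{t,j}$ be its starting point. Put $a_j(t)=\Delta_jf(w_{t,j})$ for $t<x(j)$, and $a_j(t)=0$ otherwise. Then $f(x)=\sum_{j,t}a_j(t)$.

Fix $s$. The steps with $T_i\le t<T_{i+1}$, started from the points $w_{t,j}\vee T_i\mathbf 1$, form a path from $T_i\mathbf 1$ to $T_i\mathbf 1+x^{(i)}$. Hence $F_s(x)$ is the sum of the values $\Delta_jf(w_{t,j}\vee T_i\mathbf 1)$ over all steps. Each is at most $a_j(t)$, so $F_s(x)\le f(x)$.

The point $w_{t,j}\vee T_i\mathbf 1$ exceeds $w_{t,j}$ by at most $nT_i$ units in total. By Lemma 2.1 (ii), moving these units to coordinate $j$ does not increase $\Delta_jf$. Together with Lemma 2.1 (i), this gives
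$$\Delta_jf(w_{t,j}\vee T_i\mathbf 1)\ge\Delta_jf(w_{t,j}+nT_i\chi_j)\ge a_j(t+nT_i).$$
For the last inequality, either its right-hand side is zero by definition, or $w_{t,j}+nT_i\chi_j\le w_{t+nT_i,\,j}$.

Since $a_j\ge0$ and $n+1\le B$, summation yields
$$f(x)-F_s(x)\le\sum_j\sum_{i\ge1}\ \sum_{T_i\le t<BT_i}a_j(t).$$
The intervals $[T_i,BT_i)$ are disjoint for distinct pairs $(s,i)$. Hence $\sum_s(f(x)-F_s(x))\le f(x)$. □

Now fix $s$. For functions $h_i$ on $[\mathbf 0,d_i\mathbf 1]_{\mathbb Z}$, where $0\le i<R$, put
$$\sigma_i(j)=\sum_{l=i}^{R-1}h_l(\chi_j),\qquad\Gamma(h_0,\dots,h_{R-1})(x)=\sum_{i=0}^{R-1}\Big(h_i(x^{(i)})+\sigma_{i+1}^\top x^{(i)}\Big),$$
with $\sigma_R=\mathbf 0$. The operator $\Gamma$ is linear. Its value at $x$ is a nonnegative combination of the numbers $h_i(x^{(i)})$ and $h_i(\chi_j)$. The next lemma shows that it joins unrelated pieces into one M$^\natural$-concave function.

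**Lemma 5.2.** *If $h_i\in\mathcal G(d_i\mathbf 1)$ for all $i$, then $\Gamma(h_0,\dots,h_{R-1})\in\mathcal G(T_R\mathbf 1)$.*

**Proof.** The function is nondecreasing and vanishes at $\mathbf 0$. Put $H_i(y)=h_i(y)+\sigma_{i+1}^\top y$. These functions are M$^\natural$-concave, and
$$\sigma_{i+1}(j)\le\Delta_jH_i(y)\le\sigma_i(j).$$

Consider a splitting $x=\sum_iy_i$ with $y_i\in[\mathbf 0,d_i\mathbf 1]_{\mathbb Z}$. Suppose that $y_i(j)<d_i$ and $y_l(j)>0$ for some $i<l$. Moving one unit of coordinate $j$ from $y_l$ to $y_i$ changes $\sum_iH_i(y_i)$ by at least $\sigma_{i+1}(j)-\sigma_l(j)\ge0$. Repeated moves end at the splitting into layers. Thus $\Gamma(h_0,\dots,h_{R-1})$ is the convolution of the $H_i$. □

**Lemma 5.3.** *For each shift $s$ there is a sum $G_s$ of $O(n\varepsilon^{-3}\log^5(n/\varepsilon))$ members of $\mathcal G(T_R\mathbf 1)$ such that*
$$(1+\delta)^{-1}F_s\le G_s\le(1+\delta)^2F_s.$$

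**Proof.** Put $p_{k,i}(j)=\Delta_jf_k(T_i\mathbf 1)$ for $i<R$, and $p_{k,R}=\mathbf 0$. On $[\mathbf 0,d_i\mathbf 1]_{\mathbb Z}$ define
$$h_{k,i}(y)=f_k(T_i\mathbf 1+y)-f_k(T_i\mathbf 1)-p_{k,i+1}^\top y.$$
This function is nondecreasing by Lemma 2.1 (i) and the monotonicity of $f_k$, so it lies in $\mathcal G(d_i\mathbf 1)$. Since $h_{k,i}(\chi_j)=p_{k,i}(j)-p_{k,i+1}(j)$, telescoping gives
$$F_s=\sum_k\Gamma(h_{k,0},\dots,h_{k,R-1}).\tag{5.1}$$
In particular, $F_s$ is nondecreasing and has nonincreasing marginal values.

We sparsify each layer separately, using binary expansion as in [9]. Put $u_i=\max\{1,\delta T_i\}$. This is a power of two that divides $T_i$ and $T_{i+1}$. Let $P_i$ consist of $1$ and the powers of two in $[u_i,T_{i+1}]$. Then $|P_i|=O(L\log n)$.

For each $k$, the set function
$$Z\ \mapsto\ h_{k,i}\Big(d_i\mathbf 1\wedge\sum_{(j,\pi)\in Z}\pi\chi_j\Big)\qquad(Z\subseteq N\times P_i)$$
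is nondecreasing and submodular, and it vanishes at $\emptyset$. The arguments of $h_{k,i}$ that occur include all unit vectors, and all vectors of the box whose coordinates are multiples of $u_i$.

By Theorem 2.3, there are nonnegative multiples $g_{1,i},\dots,g_{m_0,i}$ of some of the $h_{k,i}$ such that, at all these arguments,
$$\sum_kh_{k,i}\le\sum_{l=1}^{m_0}g_{l,i}\le(1+\delta)\sum_kh_{k,i}.\tag{5.2}$$
Here $m_0=O(n\varepsilon^{-3}\log^5(n/\varepsilon))$. Adding zero functions makes $m_0$ the same for all layers. Put
$$G_s=\sum_{l=1}^{m_0}\Gamma(g_{l,0},\dots,g_{l,R-1}).$$
By Lemma 5.2, this is a sum of $m_0$ members of $\mathcal G(T_R\mathbf 1)$.

Call an integer $t\in[T_i,T_{i+1}]$ *round* if $u_i$ divides it. If every coordinate of $x$ is round, then the coordinates of each layer $x^{(i)}$ are multiples of $u_i$. The linearity and nonnegative coefficients of $\Gamma$, with (5.1) and (5.2), then give
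$$F_s(x)\le G_s(x)\le(1+\delta)F_s(x).\tag{5.3}$$

For general $x$, round each coordinate down and up to the nearest round integers, obtaining $x^-\le x\le x^+$. A coordinate that is not round lies in a layer with $u_i=\delta T_i$. Hence $x^+\le(1+\delta)x^-$. Summing over the $j$ with $x^+(j)>x^-(j)$, and using that marginal values are nonnegative and nonincreasing, we find
$$F_s(x^+)-F_s(x^-)\le\delta\sum_jx^-(j)\,\Delta_jF_s(x^-)\le\delta F_s(x^-).$$
The lemma follows from this inequality, from (5.3) at $x^-$ and $x^+$, and from the monotonicity of $F_s$ and $G_s$. □

**Proof of Theorem 1.4 (ii).** Restrict all functions to $[\mathbf 0,v]_{\mathbb Z}$, and put
$$g=\frac{1+\delta}{1-\delta}\cdot\frac1L\sum_{s=0}^{L-1}G_s.$$
Since $\delta\le\varepsilon/8\le1/16$, Lemmas 5.1 and 5.3 give
$$f\le g\le\frac{(1+\delta)^3}{1-\delta}f\le(1+\varepsilon)f.$$
The number of summands is $Lm_0=O(n\varepsilon^{-4}\log^5(n/\varepsilon))$. □
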